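\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\diag}{\operatorname{diag}}

\title{Stability of myopic load balancing\\with heterogeneous setup queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fluid model in which each dispatcher sends tasks to the server pool with the least setup plus waiting time, or uses a soft-min version of this rule. Paganini and Goldsztajn proved that the soft-min rule converges when setup times enter as costs but do not delay the tasks. We ask what happens when tasks pass through exponential setup queues. If the optimal allocation is nondegenerate, the answer is governed by a number $\Gamma$, the least alternating sum of setup rates along certain paths of the optimal routing forest. When $\Gamma>0$, the equilibrium attracts nearby trajectories exponentially, with a basin and a rate that are uniform as the smoothing vanishes. When $\Gamma<0$, an open set of loads and capacities with the same forest makes it unstable for all small positive smoothing. We deduce the exact ratio of longest to shortest setup time up to which this local stability is guaranteed. With $m$ dispatchers, $n$ pools and $k=\min(m,n-1)$, it is infinite for $k=1$ and equals $1+(1+\sqrt{4k+1})/k$ for even $k$. Finally, the soft-min rule converges globally if only one pool can be overloaded. With two such pools, queues may oscillate forever, with an amplitude that does not vanish with the smoothing.

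\medskip
\noindent\textit{Key words:} load balancing, setup queues, fluid models, relay feedback.
\end{abstract}

\section{Introduction}

A cloud service can run a task at many sites, but the task must first be set up there, for instance by fetching its data. The obvious policy is to choose the site where service would begin soonest. Each choice, however, shows in the queue of that site only once the setup ends. Setup times thus play two roles: they are the costs that determine the best allocation, and the lags in the loop that is meant to find it.

Paganini and Goldsztajn \cite{pg} analyzed a smoothed version of this \emph{myopic} rule in the first role alone, and proved global convergence to an allocation that minimizes a regularized setup cost. They warned that delays might cause oscillations. They then introduced fluid setup queues, together with a different controller based on proximal optimization and virtual queues. Since the model and the controller change at the same time, a question is left aside: \emph{when does the myopic rule itself work with setup queues?}

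We answer it for the exact rule and for small smoothing, where the loop gain is arbitrarily high. The first two results below assume a nondegenerate optimal allocation, which is the generic case.
\begin{itemize}
\item Local stability is governed by alternating sums of setup rates along paths of the optimal routing forest. If all are positive, the equilibrium is stable for every load and capacity vector with that rooted forest, uniformly in small smoothing (Theorem~\ref{t.stable}). If one is negative, an open set of these vectors gives instability for small positive smoothing (Theorem~\ref{t.unstable}).
\item Using both roles of the setup times, we find the largest ratio between them that guarantees local stability in a network of given size (Theorem~\ref{t.spread}). Any ratio is tolerated with one dispatcher or two pools. With two dispatchers and three pools the threshold is $3$, and it tends to $1$ as both numbers grow.
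\item The smoothed rule converges globally if only one pool can be overloaded (Proposition~\ref{p.global}). With two such pools we exhibit sustained oscillations, which may even coexist with a stable equilibrium (Theorem~\ref{t.osc}).
\end{itemize}

Oscillations of routing rules under a common delay are well documented for symmetric queues \cite{nprw}, and have recently been studied for delays made of exponential phases \cite{abe}. For networks with heterogeneous deterministic latencies, local \cite{bmw} and global \cite{dlb} guarantees are available when routing probabilities are adjusted gradually; these do not cover the myopic rule. Closest in spirit is the work of Stolyar and Yudovina \cite{sy}. They showed that heterogeneous \emph{service} rates can destabilize a natural policy on a tree, whereas rates depending only on the pool, or only on the task type, cannot. Here servers are identical and the instability comes from the setups.

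We also draw on classical control ideas. For one relay around a minimum-phase plant of relative degree two, local stability is decided by comparing the sums of poles and zeros \cite{anosov,jba}. Theorem~\ref{t.stable} is a counterpart for a network of interacting switches. The expansion in Proposition~\ref{p.modes} is of the kind used for multivariable root loci \cite{ks}.

Section~\ref{s.model} sets up the model. Section~\ref{s.crit} proves the criterion and its converse, and Section~\ref{s.spread} derives the threshold. Section~\ref{s.global} treats global behavior, with one proof left to the Appendix, and Section~\ref{s.concl} concludes.

\section{Fluid model with myopic routing and setup queues}\label{s.model}

Dispatchers $i=1,\dots,m$ receive tasks at rates $r_i>0$, and pools $j=1,\dots,n$ have capacities $c_j>0$, with $\sum_ir_i<\sum_jc_j$. Link $(i,j)$ has mean setup time $\tau_{ij}>0$ and setup rate $\gamma_{ij}=1/\tau_{ij}$. We call $(\tau,r,c)$ a \emph{network}. Let $z_{ij}$ be the amount of tasks in setup, $q_j$ the amount at pool $j$, and $\mu_j$ the waiting time there. Joining the routing rule of \cite[Section~3]{pg} with the queues of \cite[Section~4]{pg} gives
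\begin{subequations}\label{e.dyn}
\begin{align}
\dot z_{ij}&=x_{ij}-\gamma_{ij}z_{ij}, &
\dot q_j&=\sum_i\gamma_{ij}z_{ij}-\min(q_j,c_j),\\
\mu_j&=\Big[\frac{q_j}{c_j}-1\Big]^+, &
x_{ij}&=r_i\frac{e^{-(\tau_{ij}+\mu_j)/\epsilon}}{\sum_le^{-(\tau_{il}+\mu_l)/\epsilon}}.
\end{align}
\end{subequations}
We also allow $\epsilon=0$, the exact myopic rule, in which $r_i$ is split in any measurable way among the pools minimizing $\tau_{ij}+\mu_j$. Then \eqref{e.dyn} is a differential inclusion \cite{fil}, and our statements apply to all its solutions. Write $\tau^i=(\tau_{ij})_j$, $\varphi_\epsilon(y)=-\epsilon\log\sum_je^{-y_j/\epsilon}$ and $\varphi_0(y)=\min_jy_j$.

\subsection{Equilibrium and the optimal forest}

The target allocation solves the linear program
\begin{equation}\label{e.lp}
\min\sum_{i,j}\tau_{ij}x_{ij}\quad\text{subject to}\quad
x_{ij}\ge0,\quad\sum_jx_{ij}=r_i,\quad\sum_ix_{ij}\le c_j.
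\end{equation}
The network is \emph{nondegenerate} if there are a feasible $X^0$ and multipliers $\lambda\in\R^m$, $\mu^0\in\R^n_+$ such that:
\begin{itemize}
\item[(i)] $\tau_{ij}+\mu^0_j\ge\lambda_i$, with equality exactly on $\F=\{(i,j):x^0_{ij}>0\}$;
\item[(ii)] $\mu^0_j>0$ exactly on the set of saturated pools $S=\{j:\sum_ix^0_{ij}=c_j\}$;
\item[(iii)] the bipartite graph $\F$ is a forest, with exactly one unsaturated pool in each component. We take this pool as the root.
\end{itemize}
This is the usual nondegeneracy of an optimal basis, and holds for almost every network. It makes $X^0$ and $\mu^0$ the unique optimal flows and prices. Indeed, flows on $\F$ are determined from the leaves inward, and prices from the roots outward.

For fixed $\tau$, the vectors $(r,c)$ that share a rooted forest form an open cone $\mathcal C$. Its points are obtained by putting arbitrary positive flows on $\F$, reading off $r$ and $(c_j)_{j\in S}$, and giving spare capacity to the roots.

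At rest $\gamma_{ij}z_{ij}=x_{ij}$, so setup queues do not change the equilibrium. By \cite[Theorem~2 and Proposition~3]{pg}, it is unique for $\epsilon>0$. Its rates $X^\epsilon$ solve \eqref{e.lp} with the added cost $\epsilon\sum x_{ij}\log(x_{ij}/r_i)$, its waiting times $\mu^\epsilon$ are the capacity multipliers, and
\[
q^\epsilon_j=\sum_ix^\epsilon_{ij}+c_j\mu^\epsilon_j,\qquad z^\epsilon_{ij}=\tau_{ij}x^\epsilon_{ij}.
\]
In a nondegenerate network, the same formulas give the unique equilibrium for $\epsilon=0$.

\begin{lemma}\label{l.eq}
In a nondegenerate network, $(X^\epsilon,\mu^\epsilon)=(X^0,\mu^0)+O(\epsilon)$, and $\mu^\epsilon_j=0$ for $j\notin S$ and small $\epsilon$.
\end{lemma}

\begin{proof}
The added cost tends to zero uniformly, so $X^\epsilon\to X^0$. Thus the roots have spare capacity and zero price. For $(i,j),(i,l)\in\F$ we have $\mu^\epsilon_j-\mu^\epsilon_l=\tau_{il}-\tau_{ij}+\epsilon\log(x^\epsilon_{il}/x^\epsilon_{ij})$, whence $\mu^\epsilon=\mu^0+O(\epsilon)$. It follows that the pools in $S$ are saturated and that the flows outside $\F$ are exponentially small. The flows on $\F$ are affine functions of the latter.
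\end{proof}

\subsection{Notions of stability}

Linearization describes \eqref{e.dyn} only for price deviations of order $\epsilon$, so we ask for more than linear stability. Let $D(t)$ be the distance from $(q(t),Z(t))$ to $(q^\epsilon,Z^\epsilon)$. A nondegenerate network is \emph{uniformly stable} if there are $\epsilon_0,\delta,C,\kappa>0$ such that, for all $\epsilon\in[0,\epsilon_0]$,
\begin{equation}\label{e.us}
D(0)\le\delta\quad\Longrightarrow\quad D(t)\le C\sqrt{D(0)}\,e^{-\kappa t}\quad\text{for all }t\ge0.
\end{equation}
It is \emph{unstable} if, for all small $\epsilon>0$, the linearization at equilibrium has an eigenvalue with positive real part. Below, $C$ and $\kappa$ denote positive constants that may change from line to line.

\section{A criterion based on alternating sums}\label{s.crit}

Fix a nondegenerate network. Let $I$ be the set of dispatchers with at least two links in $\F$, and let $\F'$ be the subforest induced by $I\cup S$. A \emph{chain} is a path $j_1,i_1,j_2,\dots,j_\ell,i_\ell$ in $\F'$ from a pool to a dispatcher. Its \emph{damping} is
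\begin{equation}\label{e.damp}
\gamma_{i_1j_1}-\gamma_{i_1j_2}+\gamma_{i_2j_2}-\dots+\gamma_{i_\ell j_\ell}.
\end{equation}
Let $\Gamma$ be the least damping of a chain, with $\Gamma=\infty$ if $S$ is empty. This number is constant on $\mathcal C$. Our analysis rests on splitting the setup rates in two ways at once.

\begin{lemma}\label{l.split}
There are $a_i,w_j>0$ and $u_i,v_j\ge\Gamma/2$, for $i\in I$ and $j\in S$, such that
\begin{equation}\label{e.split}
\gamma_{ij}=a_i/w_j=u_i+v_j\qquad\text{for all }(i,j)\in\F'.
\end{equation}
The chain from $j$ to $i$ has damping $u_i+v_j$.
\end{lemma}

\begin{proof}
As there are no cycles, both systems of equations can be solved link by link, and \eqref{e.damp} telescopes. Every component of $\F'$ contains both pools and dispatchers. Within a component, add a constant to $u$ and subtract it from $v$ so that $\min u_i=\min v_j$. The sum of these minima is the damping of a chain, hence at least $\Gamma$.
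\end{proof}

\subsection{Positive damping}

\begin{theorem}\label{t.stable}
A nondegenerate network with $\Gamma>0$ is uniformly stable.
\end{theorem}

\begin{proof}
We work where $D\le\delta_1$ and $\epsilon\le\delta_1$, with $\delta_1$ small. Constants do not depend on $\epsilon$ or $\delta_1$. By Lemma~\ref{l.eq}, in this region $q_j>c_j$ for $j\in S$ and $q_j<c_j$ otherwise. Put
\[
p=\mu-\mu^\epsilon,\qquad\xi_{ij}=x_{ij}-x^\epsilon_{ij},\qquad\eta_{ij}=\gamma_{ij}z_{ij}-x^\epsilon_{ij},
\]
and $\theta_j=q_j-q_j^\epsilon$ for $j\notin S$. Then $p$ vanishes outside $S$, and
\begin{equation}\label{e.loc}
c_j\dot p_j=\sum_i\eta_{ij}\ \ (j\in S),\qquad
\dot\eta_{ij}=\gamma_{ij}(\xi_{ij}-\eta_{ij}),\qquad
\dot\theta_j=\sum_i\eta_{ij}-\theta_j.
\end{equation}
Call a link \emph{minor} if $(i,j)\notin\F$ or $i\notin I$, and let $\eta^\circ$ collect the minor components of $\eta$. Outside $\F$, the gradient of $x_{ij}$ with respect to $p$ is $O(\epsilon^{-1}e^{-\kappa/\epsilon})$, and $x_{ij}=0$ if $\epsilon=0$. Since $\sum_j\xi_{ij}=0$, all minor links satisfy $|\xi_{ij}|\le C|p|$. Hence
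\begin{equation}\label{e.minor}
\tfrac{d}{dt}|\eta^\circ|^2\le-\kappa|\eta^\circ|^2+C|p|^2.
\end{equation}

\emph{Potential energy.} Let $\Phi=\sum_{i\in I}a_i\Phi_i$, where
\[
\Phi_i(p)=\sum_jx^\epsilon_{ij}p_j-r_i\big[\varphi_\epsilon(\tau^i+\mu^\epsilon+p)-\varphi_\epsilon(\tau^i+\mu^\epsilon)\big].
\]
Each $\Phi_i$ is convex, has minimum $\Phi_i(0)=0$, and has $(-\xi_{ij})_j$ as a subgradient at $p$. Thus, almost everywhere,
\begin{equation}\label{e.conv}
\dot\Phi_i=-\sum_j\xi_{ij}\dot p_j,\qquad\sum_j\xi_{ij}p_j\le-\Phi_i.
\end{equation}
For $\epsilon>0$ we have $\Phi(p)=\epsilon\Psi(p/\epsilon)$, with
\[
\Psi(y)=\sum_{i\in I}a_i\Big[\sum_jx^\epsilon_{ij}y_j+r_i\log\sum_j\frac{x^\epsilon_{ij}}{r_i}e^{-y_j}\Big].
\]
The Hessian form of $\Psi$ is a sum of variances. Even with $X^0$ in place of $X^\epsilon$, it vanishes only on vectors that are constant on each component of $\F$. It is therefore positive definite on vectors that vanish at the roots, uniformly for $|y|\le1$ and small $\epsilon$. By convexity, $\Psi(y)\ge\kappa\min(|y|^2,|y|)$ on such vectors. Hence
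\begin{equation}\label{e.stiff}
|p|^2\le C(\epsilon+|p|)\Phi(p)\le C\delta_1\Phi(p),
\end{equation}
which extends to $\epsilon=0$ by taking limits. Also $\Phi(p)\le C|p|$.

\emph{Dissipation.} Define
\[
H=\frac12\sum_{j\in S}w_jc_j\dot p_j^2+\Phi(p)+\sum_{\F'}w_ju_ip_j\eta_{ij}.
\]
By \eqref{e.split}, \eqref{e.loc} and \eqref{e.conv}, the three terms have derivatives
\[
\sum_{\F'}a_i\dot p_j(\xi_{ij}-\eta_{ij}),\qquad
-\sum_{\F'}a_i\dot p_j\xi_{ij},\qquad
\sum_{\F'}w_ju_i\dot p_j\eta_{ij}+\sum_{i\in I}a_iu_i\sum_jp_j\xi_{ij},
\]
up to errors of order $|\dot p||\eta^\circ|+|p||\eta|+|p|^2$. The terms $\dot p_j\xi_{ij}$ cancel. Moreover $a_i-w_ju_i=w_jv_j$ does not depend on $i$, so the terms $\dot p_j\eta_{ij}$ can be summed over $i$ using \eqref{e.loc}. Since $u_i>0$, \eqref{e.conv} gives
\begin{equation}\label{e.Hdot}
\dot H\le-\sum_{j\in S}v_jw_jc_j\dot p_j^2-\sum_{i\in I}u_ia_i\Phi_i+C\big(|\dot p||\eta^\circ|+|p||\eta|+|p|^2\big).
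\end{equation}

\emph{Remaining states.} For $i\in I$ let $\zeta_i=\sum_j\tau_{ij}\eta_{ij}$, so that $\dot\zeta_i=-\sum_j\eta_{ij}$. The links that are not minor are those joining a node of $I\cup S$ to its parent. Thus $\eta$ has the same dimension as $(\dot p,\zeta,\eta^\circ)$, where $\dot p\in\R^S$.

Consider the subspace $\dot p=0$, $\eta^\circ=0$, and let $e_i$ be the value of $\eta$ on the link from $i\in I$ to its parent $o(i)$. On the link from $i$ to a child $j$, the value of $\eta$ is minus the sum of $e_{i'}$ over the children $i'\in I$ of $j$. On this subspace, therefore, $\zeta=T_1e$ and $\dot\zeta=-T_2e$. When $I$ is ordered by depth, $T_1$ and $T_2$ are triangular, with diagonal entries $\tau_{i,o(i)}$ and $1$. Consequently $\eta\mapsto(\dot p,\zeta,\eta^\circ)$ is invertible and $-T_2T_1^{-1}$ is Hurwitz.

It follows that $y=(\eta^\circ,\zeta,\theta)$ satisfies $\dot y=Ay+O(|p|+|\dot p|)$, with $A$ block triangular, Hurwitz and independent of $\epsilon$. So there is a positive definite quadratic form $W(y)$ with
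\begin{equation}\label{e.W}
\dot W\le-|y|^2+C(|p|^2+|\dot p|^2).
\end{equation}

\emph{Lyapunov function.} Let $E=|\dot p|^2+\Phi(p)+|y|^2$, so that $\kappa D^2\le E\le CD$. Take $V=H+\alpha W+\alpha^{-1}|\eta^\circ|^2$ with $\alpha>0$ small and fixed. Since all $u_i,v_j$ are positive, \eqref{e.minor}, \eqref{e.Hdot} and \eqref{e.W} yield
\[
\dot V\le-\kappa E+C(|p||\eta|+|p|^2).
\]
By \eqref{e.stiff} and $|\eta|^2\le CE$, both this error and the last term of $H$ are $O(\sqrt{\delta_1}E)$. For small $\delta_1$, then, $V$ is comparable to $E$ and $\dot V\le-\kappa V$. This gives $D(t)^2\le CD(0)e^{-\kappa t}$ as long as $D\le\delta_1$. If $D(0)$ is small enough, the solution never leaves that region, and \eqref{e.us} follows.
\end{proof}

\subsection{Negative damping}

For the converse we locate the fast modes of the linearization. Let $L_i$ be the restriction to $S\times S$ of the symmetric matrix defined by $(L_ip)_j=x^0_{ij}(p_j-\sum_lx^0_{il}p_l/r_i)$. Set
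\[
M=\diag(w_jc_j),\qquad K=\sum_{i\in I}a_iL_i,\qquad R=\sum_{i\in I}a_i\diag(\gamma_{ij})_{j\in S}\,L_i.
\]
The matrices $M$ and $K$ are positive definite, and \eqref{e.split} gives $R=\sum_iu_ia_iL_i+\diag(v)K$.

\begin{proposition}\label{p.modes}
Let $\omega^2$ be a simple eigenvalue of $M^{-1}K$, with real eigenvector $\phi$. As $\epsilon\downarrow0$, the linearization of \eqref{e.dyn} has an eigenvalue $\mathrm i\omega/\sqrt\epsilon-\beta/2+o(1)$, where
\begin{equation}\label{e.beta}
\beta=\frac{\phi^\top R\phi}{\phi^\top K\phi}
=\sum_{i\in I}u_i\frac{a_i\phi^\top L_i\phi}{\phi^\top K\phi}
+\sum_{j\in S}v_j\frac{w_jc_j\phi_j^2}{\phi^\top M\phi}.
\end{equation}
\end{proposition}

\begin{proof}
To first order in $p$, $\xi_{ij}=-\epsilon^{-1}(L_i^\epsilon p)_j$ for $j\in S$, where $L_i^\epsilon=L_i+O(\epsilon)$ by Lemma~\ref{l.eq}. By \eqref{e.loc}, a nonreal $s$ is an eigenvalue if some $p\ne0$ satisfies
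\[
\epsilon s^2w_jc_jp_j+\sum_iw_j\frac{s\gamma_{ij}}{s+\gamma_{ij}}(L_i^\epsilon p)_j=0,\qquad j\in S.
\]
Put $s=\mathrm i\omega/\sqrt\epsilon+\sigma$, and use $s\gamma/(s+\gamma)=\gamma-\gamma^2/s+O(|s|^{-2})$. Since $L_i=0$ for $i\notin I$, the matrix of this system is
\[
K-\omega^2M+\mathrm i\sqrt\epsilon\,(2\omega\sigma M+R/\omega)+O(\epsilon),
\]
locally uniformly in $\sigma$. The adjugate of $K-\omega^2M$ is a nonzero multiple of $\phi\phi^\top$. So the determinant, divided by $\sqrt\epsilon$, converges to a nonzero multiple of $2\sigma+\beta$. Hurwitz's theorem provides a zero $\sigma\to-\beta/2$. The second expression for $\beta$ follows from $K\phi=\omega^2M\phi$.
\end{proof}

Formula \eqref{e.beta} averages $u$ over the potential energy of the mode and $v$ over its kinetic energy. In particular $\beta\ge\Gamma$. We now choose the traffic so that these energies concentrate at the two ends of the worst chain.

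\begin{theorem}\label{t.unstable}
Suppose that a nondegenerate network has $\Gamma<0$. Then $(\tau,r,c)$ is unstable for all $(r,c)$ in a nonempty open subset of $\mathcal C$.
\end{theorem}

\begin{proof}
Consider $N(\sigma)=M^{-1}(K+\sigma R)$, that is,
\begin{equation}\label{e.shares}
(N(\sigma)p)_j=\sum_i(\gamma_{ij}+\sigma\gamma_{ij}^2)\frac{x^0_{ij}}{c_j}\Big(p_j-\sum_l\frac{x^0_{il}}{r_i}p_l\Big).
\end{equation}
By first-order perturbation, $\beta$ is the logarithmic derivative at $\sigma=0$ of the eigenvalue of $N(\sigma)$ that continues $\omega^2$. It is therefore continuous in the coefficients of \eqref{e.shares} wherever that eigenvalue is simple and nonzero. So it suffices to find one point of $\mathcal C$ with a simple eigenvalue and $\beta<0$.

Take a chain $j_1,i_1,\dots,j_\ell,i_\ell$ of damping $\Gamma$; necessarily $\ell\ge2$. Let $j_*\ne j_\ell$ be another neighbor of $i_\ell$ in $\F$. Put flow $\Lambda$ on $(i_1,j_1)$, flow $h$ on $(i_\ell,j_\ell)$, and flow $1$ on the other links of the chain. Put flow $1/t$ on $(i_\ell,j_*)$ and flow $t$ on all remaining links of $\F$.

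As $t\to0$, \eqref{e.shares} converges to a block triangular matrix. The row of $j_*$, present only if $j_*\in S$, tends to zero. The rows of the chain pools involve only those pools and $j_*$. The diagonal block of the remaining pools does not depend on $\Lambda$ or $h$.

The diagonal block of the chain pools has the form $\hat M^{-1}(\hat K+\sigma\hat R)$. It is built as before, from the capacities $\hat c_j$ given by the chain flows and from
\[
\phi^\top\hat L_{i_l}\phi=b_l(\phi_{j_l}-\phi_{j_{l+1}})^2\quad(l<\ell),\qquad
\phi^\top\hat L_{i_\ell}\phi=h\phi_{j_\ell}^2,
\]
where $b_l>0$ does not depend on $h$. At $h=0$, zero is a simple eigenvalue of $\hat M^{-1}\hat K$, with eigenvector $\mathbf1$. For small $h>0$, the least eigenvalue is thus simple, positive and $O(h)$, with eigenvector $\mathbf1+O(h)$. In particular, it differs from the eigenvalues of the other blocks.

In this mode, dispatcher $i_\ell$ holds potential energy of order $h$, and the others hold $O(h^2)$. By \eqref{e.beta}, as $h\to0$,
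\[
\beta\longrightarrow u_{i_\ell}+\frac{\sum_lv_{j_l}w_{j_l}\hat c_{j_l}}{\sum_lw_{j_l}\hat c_{j_l}}.
\]
As $\Lambda\to\infty$, this tends to $u_{i_\ell}+v_{j_1}=\Gamma<0$. Choose $\Lambda$ large, then $h$ small, then $t$ small, and apply Proposition~\ref{p.modes}.
\end{proof}

\section{Tolerance to heterogeneity}\label{s.spread}

The \emph{spread} of a network is $\max\tau_{ij}/\min\tau_{ij}$. We seek the largest spread that guarantees stability without knowledge of the traffic. The terms of \eqref{e.damp} cannot be chosen freely, because $\tau_{ij}=\lambda_i-\mu^0_j$ on $\F$. Define, for $\Delta\ge0$,
\[
G_k(\Delta)=\max\sum_a\frac{(\ell_a-1)\Delta^2}{\ell_a+\Delta},\qquad
\rho_k=1+\sup\{\Delta:G_k(\Delta)\le1\},
\]
where the maximum is over lists $(\ell_a)$ of positive integers with sum $k$. We have $G_1=0$ and $G_k\le G_{k+1}$. For $k\ge2$, $G_k$ is continuous, strictly increasing and unbounded.

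\begin{theorem}\label{t.spread}
Consider networks with $m$ dispatchers and $n\ge2$ pools, and let $k=\min(m,n-1)$.
\begin{itemize}
\item[(a)] Every nondegenerate network with spread at most $\rho_k$ is uniformly stable.
\item[(b)] For every $\bar\rho>\rho_k$, some nondegenerate network with spread below $\bar\rho$ is unstable.
\item[(c)] The sequence $\rho_k$ is nonincreasing, $\rho_1=\infty$, and
\[
\rho_k=1+\frac{1+\sqrt{4k+1}}{k}\qquad\text{for even }k.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Rescaling $\tau$ preserves $\F$ and the sign of $\Gamma$, so assume $1\le\tau_{ij}\le\rho=1+\Delta$, with $G_k(\Delta)\le1$. Since some pool has zero price, $\lambda_i\le\rho$ for all $i$. A chain has at most $k$ pools. Denote their prices by $\pi_1,\pi_2,\dots\in(0,\Delta]$, and let $g(\pi)=1/(\rho-\pi)$.

If $d_l=\pi_{l+1}-\pi_l>0$, then $\tau_{i_lj_l}=\tau_{i_lj_{l+1}}+d_l$ and $\tau_{i_lj_{l+1}}\ge1$ give
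\[
\gamma_{i_lj_l}-\gamma_{i_lj_{l+1}}\ge\frac1{1+d_l}-1.
\]
If $d_l\le0$, then $\lambda_{i_l}\le\rho$ gives
\[
\gamma_{i_lj_l}-\gamma_{i_lj_{l+1}}=\frac{\pi_l-\pi_{l+1}}{(\lambda_{i_l}-\pi_l)(\lambda_{i_l}-\pi_{l+1})}\ge g(\pi_l)-g(\pi_{l+1}).
\]
The last term of \eqref{e.damp} is at least $g$ of the last price. Divide the pools of the chain into maximal blocks $s,\dots,t$ on which prices strictly increase. The damping is then at least
\[
g(\pi_1)+\sum_{\rm blocks}\Big[\sum_{l=s}^{t-1}\Big(\frac1{1+d_l}-1\Big)+g(\pi_t)-g(\pi_s)\Big].
\]
In a block of size $\ell$, put $b=\Delta-\pi_s\in[0,\Delta]$. The $\ell$ numbers $1+d_s,\dots,1+d_{t-1},\rho-\pi_t$ add up to $\ell+b$. By the inequality of arithmetic and harmonic means, the bracket is at least
\begin{equation}\label{e.block}
\frac{\ell^2}{\ell+b}-(\ell-1)-\frac1{1+b}
=-\frac{(\ell-1)b^2}{(1+b)(\ell+b)}
\ge-\frac{(\ell-1)\Delta^2}{\rho(\ell+\Delta)}.
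\end{equation}
Since $g(\pi_1)>1/\rho$, we obtain $\rho\Gamma>1-G_k(\Delta)\ge0$, and Theorem~\ref{t.stable} applies.

(b) Choose $\rho=1+\Delta>\rho_k$ and $\nu>0$ with $\rho+2\nu<\bar\rho$. Divide $1,\dots,k$ into consecutive blocks whose sizes attain $G_k(\Delta)>1$. For $l$ in a block of size $\ell$, set $\tau_{ll}=1+\Delta/\ell$. Set $\tau_{l,l+1}=\rho$ if $l$ ends its block and $\tau_{l,l+1}=1$ otherwise, except that $\tau_{k,k+1}=\rho+\nu$. For any dispatcher $i>k$, set $\tau_{i,k+1}=1$. These links form $\F$, and all other links have setup time $\rho+2\nu$.

Give the pools in a block of size $\ell$ the prices $\nu,\nu+\Delta/\ell,\dots,\nu+(\ell-1)\Delta/\ell$, and the pools $j>k$ price zero. Condition (i) holds, with all $\lambda_i\le\rho+\nu$. Positive flows on $\F$ thus define a nondegenerate network with $S=\{1,\dots,k\}$. By the identity in \eqref{e.block}, the chain from pool $1$ to dispatcher $k$ has damping $(1-G_k(\Delta))/\rho<0$. Apply Theorem~\ref{t.unstable}.

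(c) Only the formula remains to be checked. For even $k$ and $\Delta=(1+\sqrt{4k+1})/k$, the list $(2,\dots,2)$ has value $1$. Furthermore,
\[
\frac{\ell-1}{\ell+\Delta}\le\frac{\ell}{2(2+\Delta)}\quad\Longleftrightarrow\quad(\ell-2)(\ell-2-\Delta)\ge0.
\]
For $k\ge6$ we have $\Delta\le1$, so this holds for all positive integers $\ell$ and no list does better. For $k=2,4$ we have $\Delta\le2$, and only $\ell=3$ can violate it. The list $(3,1)$ has a smaller value than $(2,2)$. Hence $G_k(\Delta)=1$ in all cases.
\end{proof}

For example, $\rho_2=3$, $\rho_3=5/2$ and $\rho_6=2$, while $\rho_k-1\sim2/\sqrt k$ as $k\to\infty$.

\section{Global behavior}\label{s.global}

When a single pool can be overloaded, no condition on the setup times is needed. The proof uses a functional of the past in the style of Levin and Nohel \cite{ln}.

\begin{proposition}\label{p.global}
Suppose that $\epsilon>0$, $n\ge2$ and $c_j>\sum_ir_i$ for all $j\ge2$. Then every solution of \eqref{e.dyn} converges to the equilibrium.
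\end{proposition}

\begin{proof}
Since $\limsup\gamma_{ij}z_{ij}\le r_i$, we have $\mu_j=0$ for $j\ge2$ after a finite time, which we take as zero. Write $q=q_1$, $\gamma_i=\gamma_{i1}$, $y_i=\gamma_iz_{i1}$ and $x_{i1}=f_i(q)$. Each $f_i$ is Lipschitz, nonincreasing and vanishes at infinity. The solution is bounded, because $Z$ is bounded and $q+\sum_iz_{i1}$ decreases when $q$ is large. Let
\[
B_i(a,b)=\int_b^a[f_i(b)-f_i(u)]\,du,\qquad
W_i(t)=\int_0^t\gamma_ie^{-\gamma_i(t-s)}B_i(q(t),q(s))\,ds.
\]
Then $B_i(a,b)\ge\kappa|f_i(a)-f_i(b)|^2$ and $\dot W_i=-\gamma_iW_i+\dot q\,(y_i-f_i(q))+O(e^{-\kappa t})$. Using $\ddot q=\sum_i\gamma_i(f_i(q)-y_i)-\mathbf1_{\{q<c_1\}}\dot q$, we get
\[
\frac d{dt}\Big(\frac{\dot q^2}2+\sum_i\gamma_iW_i\Big)\le-\sum_i\gamma_i^2W_i+O(e^{-\kappa t}).
\]
Thus $W_i$ is integrable and Lipschitz, so it tends to zero. By Cauchy--Schwarz, $y_i-f_i(q)\to0$.

Along any complete trajectory in the limit set, $y_i=f_i(q)$ is therefore constant. There $q$ is a solution of $\dot q=\sum_iy_i-\min(q,c_1)$ bounded on all of $\R$, hence constant as well. The equation $\sum_if_i(q)=\min(q,c_1)$ has one solution, so $q$ converges. The other states are eventually stable linear systems with convergent inputs.
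\end{proof}

We now allow two pools to be overloaded. Linear instability alone would leave open that the resulting oscillations vanish with $\epsilon$. To see that they need not, consider
\begin{equation}\label{e.ex1}
\tau=\begin{bmatrix}2&1&9\\9&6&8\end{bmatrix},\qquad r=(2-h,\,2h),\qquad c=(1,1,3),
\end{equation}
with $h>0$ small. This network is nondegenerate, with $\mu^0=(1,2,0)$, $x^0_{11}=1$, $x^0_{12}=1-h$ and $x^0_{22}=x^0_{23}=h$. It has $\Gamma=\frac12-1+\frac16=-\frac13$. We also consider the variant
\begin{equation}\label{e.ex2}
\tau=\begin{bmatrix}2&1&9\\9&6&8+\nu\\9&6&8-\nu\\9&1&3\end{bmatrix},\qquad r=(2-h-\nu,\,h,\,h,\,2\nu),\qquad c=(1,1,3),
\end{equation}
with $\nu>0$ small. It is nondegenerate with the same prices, but now $I=\{1,4\}$ and $\Gamma=\frac12$.

\begin{theorem}\label{t.osc}
Fix $h>0$ small enough, and then $\nu>0$ small enough. For each of the networks \eqref{e.ex1} and \eqref{e.ex2}, there are $\epsilon_0,\delta>0$ and a nonempty open set of initial states from which, for every $\epsilon\in[0,\epsilon_0]$, all solutions are bounded and satisfy
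\[
\limsup_{t\to\infty}|q(t)-q^\epsilon|\ge\delta.
\]
\end{theorem}

The Appendix contains the proof. Network \eqref{e.ex2} shows that the conclusion of Theorem~\ref{t.stable} cannot be made global.

\begin{remark}
The negative terms in \eqref{e.damp} mean that a faster setup can do harm. If $\tau_{12}$ is raised from $1$ to $2$ in \eqref{e.ex1}, the optimal flows are unchanged, but $\Gamma=1/6$ and the network becomes uniformly stable.
\end{remark}

\section{Conclusion}\label{s.concl}

In nondegenerate fluid networks with exponential setups, the local stability of myopic routing over all traffic with a given optimal forest is decided by the sign of $\Gamma$, apart from the boundary case $\Gamma=0$. This yields an exact tolerance to heterogeneity, which shrinks as the network grows. Beyond it, stability depends on the forest and the traffic, which gives a further reason to use a controller such as the proximal rule of \cite{pg}. We leave open whether convergence is always global with two pools, when both can be overloaded.

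\appendix
\section{Proof of Theorem \ref{t.osc}}

We use the following compactness fact \cite[Sections 7--8]{fil}. Let $\dot y\in F(y)$ be an upper semicontinuous inclusion with nonempty compact convex values and linear growth. A \emph{$\nu$-solution} is an absolutely continuous path whose derivative is, almost everywhere, within $\nu$ of $F(y')$ for some $y'$ within $\nu$ of $y$. As $\nu\to0$, the $\nu$-solutions starting in a compact set are uniformly close, on bounded time intervals, to solutions starting in that set.

Call a nonempty compact set $\K$ a \emph{trap} if, for some $T>0$, all solutions from $\K$ lie in its interior at time $T$. The set reached at time $T$ is compact, so $\nu$-solutions also return to the interior when $\nu$ is small.

\medskip\noindent\emph{Step 1: separation of scales.} Take network \eqref{e.ex1} with $\epsilon=0$ and $z_{21}=0$. Near equilibrium, in the notation of \eqref{e.loc},
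\begin{equation}\label{e.core}
\begin{gathered}
\dot p_1=\eta_{11},\qquad\dot p_2=\eta_{12}+\eta_{22},\\
2\dot\eta_{11}=\chi-\eta_{11},\qquad\dot\eta_{12}=-\chi-\eta_{12},\qquad6\dot\eta_{22}=h\psi-\eta_{22}.
\end{gathered}
\end{equation}
Here $-\psi\in\operatorname{Sgn}(p_2)$, with $\operatorname{Sgn}(0)=[-1,1]$, and $-\chi\in\partial U(d)$, where $d=p_1-p_2$ and $U(d)=\max\{d,-(1-h)d\}$. We use the linear coordinates $d$, $\dot d$ and
\[
y_1=\frac6h(2p_1+p_2),\qquad y_2=\dot y_1-\frac{2d}h,\qquad y_3=3y_2-\frac{18}h\eta_{22}.
\]
Substitution gives
\begin{gather}
\dot y_1=y_2+\frac{2d}h,\qquad
\dot y_2=\psi+\frac{y_2}6-\frac{5y_3}{18}-\frac{4d}{3h},\qquad
\dot y_3=y_2-y_3-\frac{4d}h,\label{e.slow}\\
\ddot d=\tfrac32\chi-\tfrac56\dot d+f,\qquad|f|\le C(h+h|y|+|d|),\label{e.fast}
\end{gather}
with $-\psi\in\operatorname{Sgn}(y_1-12d/h)$. The \emph{reduced system} is \eqref{e.slow} with $d=0$. It does not depend on $h$.

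\medskip\noindent\emph{Step 2: a trap for the reduced system.} The pair $(y_2,y_3)$ obeys a linear system with eigenvalues $-1/6$ and $-2/3$ and input $|\psi|\le1$. The quantity $Y=y_1+9y_2-\frac52y_3$ has $\dot Y=9\psi$, so $|Y|$ decreases at rate $9$ whenever it exceeds $|9y_2-\frac52y_3|$. Hence there is $R_0$ such that solutions from any bounded set are uniformly bounded, and satisfy $|y|\le R_0$ after a common finite time.

To keep solutions away from the origin we use an indefinite function, an idea that goes back to Chetaev and to Smith \cite{smith}. Let
\[
Q_0=|y_1|+\tfrac12y_2^2-\tfrac1{18}y_3^2+\tfrac16y_1y_3+\tfrac1{12}y_1^2.
\]
Since $\frac d{dt}|y_1|=-\psi y_2$ almost everywhere,
\begin{align*}
\dot Q_0&=\tfrac1{18}y_2^2+\tfrac19(y_2-y_3)^2+\tfrac16y_1(2y_2-y_3),\\
\dot Q_0+Q_0&=|y_1|+\tfrac1{12}(y_1+2y_2)^2+\tfrac1{18}(y_3-2y_2)^2+\tfrac19y_2^2.
\end{align*}
The derivative of $-y_1y_2$ is $|y_1|$ plus a quadratic form. For a small fixed $\alpha>0$, the function $Q=Q_0-\alpha y_1y_2$ therefore satisfies
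\[
\dot Q\ge\alpha|y_1|+\kappa(y_2^2+y_3^2)-Cy_1^2,\qquad\dot Q+Q\ge|y_1|.
\]
Fix $b>0$ small and suppose that $0\le Q\le b$. If $|y_1|\le2b$, the first inequality gives $\dot Q\ge\kappa Q$. Otherwise the second gives $\dot Q\ge Q$. Solutions with $Q(0)\ge b/2$ thus have $Q\ge b$ after a common finite time. It follows that
\[
\K_0=\{y:|y|\le R_0+1,\ Q(y)\ge b/2\}
\]
is a trap. Let $T$ be its return time, and let $R_1$ bound $|y|$ along solutions from $\K_0$.

\medskip\noindent\emph{Step 3: a trap for \eqref{e.core}.} Let $J=\frac12\dot d^2+\frac32U(d)+\frac13d\dot d$. From \eqref{e.fast} and $d\chi=-U(d)$,
\[
\dot J=-\tfrac12\dot d^2-\tfrac12U(d)-\tfrac5{18}d\dot d+f\,(\dot d+d/3).
\]
For $h\le1/2$ we have $|d|/2\le U(d)\le|d|$. So there are $d_0,\kappa_1,C_1>0$, independent of $h$, such that $J$ is comparable to $\dot d^2+|d|$ and $\dot J\le-\kappa_1J+C_1h^2$ whenever $|d|\le d_0$ and $|y|\le R_1+1$. Define
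\[
\K=\{y\in\K_0,\ |d|\le d_0,\ J\le2C_1h^2/\kappa_1\}.
\]
Start in $\K$, with $h$ small. As long as $|y|\le R_1+1$, the bound on $J$ persists, strictly at positive times, and $d=O(h^2)$. By \eqref{e.slow}, $y$ is then an $O(h)$-solution of the reduced system. Hence it cannot reach $|y|=R_1+1$ by time $T$, and $y(T)$ is interior to $\K_0$. Thus $\K$ is a trap for \eqref{e.core}, and $p=O(h)$ along solutions from it. We fix such an $h$.

\medskip\noindent\emph{Step 4: the full networks.} In \eqref{e.ex2}, let $z_{22}+z_{32}$ play the role of $z_{22}$. For both networks, measure the five coordinates of \eqref{e.core} from the equilibrium of \eqref{e.ex1} at $\epsilon=0$. Start these coordinates in the interior of $\K$. Take the others positive, with $q_3<3$, $\gamma_{ij}z_{ij}<r_i$, and $z_{i1}<\nu$ for $i\ge2$. This gives a nonempty open set of initial states. Pool $3$ never saturates, since $\sum_ir_i<3$.

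While $p$ stays small, links with setup time $9$ receive rates that are exponentially small in $1/\epsilon$. The choice between the other two pools is exponentially close to the exact rule unless their delays differ by at most $\sqrt\epsilon$, and then it is close to a choice that the exact rule allows at a nearby state. In \eqref{e.ex2}, thresholds and rates change by $O(\nu)$, and the fourth dispatcher adds an input of order $\nu$. Thus, once $\epsilon$ is small in terms of $\nu$, the five coordinates form an $O(\nu)$-solution of \eqref{e.core}. For small $\nu$, they keep $p$ small on $[0,T]$ and return to $\K$ at time $T$. The bounds on the other coordinates persist, so this repeats at every multiple of $T$, and the solution is bounded.

Finally, $\K$ does not meet the subspace $p=\dot p=0$, where $y_1=y_2=0$ and $Q\le0$. So $|p|+|\dot p|$ is bounded below at multiples of $T$, uniformly in $\epsilon$. As $\dot p$ is Lipschitz, also uniformly in $\epsilon$, we get $\limsup|p(t)|\ge2\delta$ for some fixed $\delta>0$. Since $p_j=q_j-q_j^0$ for $j=1,2$ and $q^\epsilon\to q^0$, the theorem follows.\qed

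\begin{thebibliography}{12}

\bibitem{abe} K.~Abe and T.~Phung-Duc, ``Load balancing in parallel infinite-server queues with action delay via phase representation,'' arXiv:2607.27976, 2026.

\bibitem{anosov} D.~V. Anosov, ``Stability of the equilibrium positions in relay systems,'' \emph{Automation and Remote Control}, vol.~20, 1959.

\bibitem{bmw} S.~R. Balseiro, V.~S. Mirrokni, and B.~Wydrowski, ``Load balancing with network latencies via distributed gradient descent,'' arXiv:2504.10693, 2025.

\bibitem{dlb} S.~R. Balseiro, B.~Wydrowski, \emph{et al.}, ``DLB: Distributed load balancing at scale for generative AI inference,'' arXiv:2609.21079, 2026.

\bibitem{fil} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{jba} K.~H. Johansson, A.~E. Barabanov, and K.~J. {\AA}str\"om, ``Limit cycles with chattering in relay feedback systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~47, 2002.

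\bibitem{ks} B.~Kouvaritakis and U.~Shaked, ``Asymptotic behaviour of root-loci of linear multivariable systems,'' \emph{International Journal of Control}, vol.~23, 1976.

\bibitem{ln} J.~J. Levin and J.~A. Nohel, ``On a nonlinear delay equation,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~8, 1964.

\bibitem{nprw} S.~Novitzky, J.~Pender, R.~Rand, and E.~Wesson, ``Limiting the oscillations in queues with delayed information through a novel type of delay announcement,'' arXiv:1902.07617, 2019.

\bibitem{pg} F.~Paganini and D.~Goldsztajn, ``Dynamic load balancing for cloud systems under heterogeneous setup delays,'' arXiv:2505.03596, 2025.

\bibitem{smith} R.~A. Smith, ``Existence of periodic orbits of autonomous ordinary differential equations,'' \emph{Proceedings of the Royal Society of Edinburgh, Section A}, vol.~85, 1980.

\bibitem{sy} A.~L. Stolyar and E.~Yudovina, ``Systems with large flexible server pools: Instability of `natural' load balancing,'' \emph{Annals of Applied Probability}, vol.~23, 2013.

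\end{thebibliography}
\end{document}
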